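# The Exact Rate of Value Iteration in Solvency Games

Claude

*Autonomous unpublished manuscript*

**Abstract.** In a solvency game an investor repeatedly chooses among finitely many favorable gambles, in order to minimize the probability of ruin. For games in which one gamble has a strictly smallest Perron root, Berger, Kapur, Schulman and Vazirani gave an exponential error bound for value iteration that does not depend on where the wealth is cut off. Under the same hypothesis, we determine the best possible rate in such a bound, game by game. It is the larger of the rate of late ruin under optimal play and an explicit second rate, which can be set by an action that is never optimal. The iterates become accurate behind a traveling front. When a second action slows this front, its delay behind linear motion is $O(1)$, $\Theta(\log n)$ or $\Theta(n^{1/3})$, and we determine which. In one game with payoffs in $\{-1,0,1\}$ and a constant optimal strategy, the error without a cutoff is $\Theta(n^\beta4^{-n})$ with $\beta$ transcendental.

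## 1. Introduction

Value iteration approaches a decision problem that has no deadline through the same problem with a later and later deadline. We ask how fast this works in the *solvency games* of Berger, Kapur, Schulman and Vazirani [4].

A player holds an integer wealth $w$ and has a finite set $\mathcal A$ of actions. Action B adds $j$ to the wealth with probability $q_j^{\mathrm B}$, and the player is ruined when the wealth is no longer positive. Let $p(w)$ be the least probability of eventual ruin, and $p_n(w)$ the least probability of ruin within $n$ rounds. Both equal 1 for $w\le0$. Writing $E_w^{\mathrm B}(f)=\sum_jq_j^{\mathrm B}f(w+j)$, we have

$$p_0(w)=0,\qquad p_{n+1}(w)=\min_{\mathrm B\in\mathcal A}E_w^{\mathrm B}(p_n)\qquad(w\ge1).\tag{1.1}$$

This recursion is value iteration. Our subject is its error $e_n=p-p_n\ge0$.

A small game shows what can happen. Consider the actions

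$$\text{A: }(q_{-1},q_0,q_1)=\frac{(1,\,0,\,84)}{85},\qquad\text{B: }(q_{-1},q_0,q_1)=\frac{(281,\,52830,\,17577)}{70688}.$$

At every wealth A is the only optimal action. If B is deleted, the error decays at rate about $0.216$. With B present, the bound of [4] gives no rate below $0.810$. The true order is

$$\sup_we_n(w)=\Theta\big(n^\beta\,4^{-n}\big),\qquad\beta=\frac{3\log2}{\log(3/2)}=5.128\ldots$$

### 1.1. Motivation.

The first reason to study $e_n$ is algorithmic. The algorithm of [4] runs (1.1) up to a cutoff $M$, and its guarantee [4, Theorem 4.3] is a rate $c<1$ independent of $M$. We show that $e_n$ is exactly the worst error of this algorithm over all admissible cutoffs. The decay of $e_n$ therefore says how far $c$ can be lowered.

The second reason concerns the investor. The main structural result of [4] is a *rich man's strategy*: one action that is optimal at all large wealths. An investor who needs to survive only $n$ rounds may prefer an action that loses money slowly, even if it is riskier in the long run. We would like to know at what wealth this begins.

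### 1.2. Related work.

For a single action, the decay of $e_n$ is a classical question about random walks; see Veraverbeke and Teugels [14]. For finite Markov decision processes, turnpike theorems say that value iteration eventually selects only optimal actions [8, 12, 13]. The other actions then have no further influence. In our setting they keep acting at ever larger wealths.

Later work on solvency games includes approximation of values in the more general one-counter model [6], and the recent construction by Guilmant, Luca, Mayr, Ouaknine and Worrell [9] of aperiodic optimal strategies when Perron roots tie. We know of no sharper analysis of (1.1) for several actions than that of [4].

Our methods come from the theory of Fisher–KPP fronts. The logarithmic delay with coefficient $3/2$ is due to Bramson [5]. It also occurs for branching random walks [1] and for linear equations with saturation [3]. We borrow from Hamel, Nolen, Roquejoffre and Ryzhik [10] the idea of modeling the leading edge on a heat equation with an absorbing boundary. The scale $n^{1/3}$ comes from confining a walk to a strip, as in Hu and Shi [11] and Fang and Zeitouni [7]. These results do not apply directly to (1.1), which has no reaction term and in which different actions govern the two sides of the front.

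### 1.3. Results.

We assume throughout, as in [4, Section 4], that one action has a strictly smallest Perron root. We address three questions.

1. *What is the best convergence rate that holds uniformly in the cutoff?*

It is $\max(\rho_0,\rho_1)$ (Theorem 4.2). Here $\rho_0$ is the rate of late ruin under optimal play, and $\rho_1$ is given by (1.3) below. When $\rho_1>\rho_0$ we also bound the subexponential factor from both sides (Theorem 4.3).

2. *At which wealths is the $n$th iterate accurate in relative terms?*

It is accurate up to $vn+o(n)$, with $v$ given by (1.2). If $v$ is smaller than the speed of the rich man's action alone, the correction is bounded, logarithmic, or of order $n^{1/3}$ (Theorem 3.1).

3. *How many iterations does a given wealth $w$ require?*

Suppose that a single action slows the front, and has a finite exponent $\eta$ (defined in Section 3). Then, for every admissible cutoff, it takes

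$$\frac wv+\frac3{2\eta v}\log w+O(1)$$

iterations to come within a factor 2 of $p(w)$. The same expression gives the horizon from which finite-horizon play uses only optimal actions at wealths up to $w$ (Theorem 4.5).

### 1.4. Notation and terminology.

Every action B has finite support and positive drift, is irreducible (its payoffs have gcd 1), and has a largest loss $l_{\mathrm B}\ge1$. Let $\ell=\min_{\mathrm B}l_{\mathrm B}$, and let $L$ bound all payoffs in absolute value. The *Perron root* of B is the solution $z\in(0,1)$ of $\sum_jq_j^{\mathrm B}z^j=1$. The action with the strictly smallest root is called A, and its root is $e^{-\alpha}$. Put

$$t_{\mathrm B}(j)=q_j^{\mathrm B}e^{-\alpha j},\qquad K_{\mathrm B}(s)=\log\sum_jt_{\mathrm B}(j)e^{-sj}.$$

Then $K_{\mathrm B}''>0$ and $K_{\mathrm B}(-\alpha)=0>K_{\mathrm B}'(-\alpha)$. Also $K_{\mathrm A}(0)=0<K_{\mathrm B}(0)$ for $\mathrm B\ne\mathrm A$. Define the speeds

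$$v_{\mathrm A}=K_{\mathrm A}'(0),\qquad v=\min_{\mathrm B}\,\inf_{s>0}\frac{K_{\mathrm B}(s)}s.\tag{1.2}$$

They satisfy $0<v\le\min(v_{\mathrm A},\ell)$.

The function $-K_{\mathrm A}(-s)/s$ decreases strictly from $v_{\mathrm A}$ to 0 on $(0,\alpha]$. Let $\gamma$ be the point where it equals $v$, with $\gamma=0$ if $v=v_{\mathrm A}$. Let $\gamma_{\mathrm A}\in(0,\alpha)$ minimize $K_{\mathrm A}(-s)$, and set

$$\rho_{\mathrm A}=e^{K_{\mathrm A}(-\gamma_{\mathrm A})},\qquad\rho_1=\begin{cases}e^{-\gamma v}&\text{if }\gamma>\gamma_{\mathrm A},\\ \rho_{\mathrm A}&\text{otherwise.}\end{cases}\tag{1.3}$$

We use the normalized iterates $u_n(w)=e^{\alpha w}p_n(w)$. With $T_{\mathrm B}f(w)=\sum_jt_{\mathrm B}(j)f(w+j)$, they satisfy $u_{n+1}=\min_{\mathrm B}T_{\mathrm B}u_n$ on $w\ge1$.

The norm $\|\cdot\|$ is the supremum norm. The letters $c,C$ denote positive constants that may depend on the game and may change from line to line.

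### 1.5. Structure of the paper.

Section 2 studies how optimal actions carry error from one wealth to another. Section 3 locates the front. Section 4 combines the two and gives examples. The calculations behind the logarithmic delay are in Appendix A.

## 2. Optimal actions

By [4, Proposition 3.5], $p(w)=\min_{\mathrm B}E_w^{\mathrm B}(p)$ for $w\ge1$. An action attaining this minimum is *optimal at* $w$.

**Fact 2.1.** *For $w\ge1$ we have $c\le e^{\alpha w}p(w)\le1$. There are $M_0\ge1$ and $\delta>0$ such that A is the only optimal action above $M_0$, and $E_w^{\mathrm B}(p)\ge(1+\delta)p(w)$ whenever B is not optimal at $w$.*

*Proof.* The upper bound holds because $e^{-\alpha\cdot\text{wealth}}$ is a martingale under A. By [4, Theorem 3.6], an optimal strategy plays A at all large wealths. Hence, for large $w$,

$$p(w)=\sum_{j=1}^{l_{\mathrm A}}a_jp(w-j),\tag{2.1}$$

where $a_j$ is the probability that the A-walk goes below its starting point and first does so by $j$. The numbers $a_je^{\alpha j}$ are positive and sum to 1 [4, Appendix A]. So each term of the positive sequence $e^{\alpha w}p(w)$ is eventually a fixed positive average of its $l_{\mathrm A}$ predecessors, and the sequence has a positive limit. It follows that $E_w^{\mathrm B}(p)/p(w)\to e^{K_{\mathrm B}(0)}$, which exceeds 1 for $\mathrm B\neq\mathrm A$. □

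For nonnegative $f$ vanishing on $w\le0$, define

$$\mathcal Of(w)=\max\{E_w^{\mathrm B}(f):\mathrm B\text{ optimal at }w\}\qquad(w\ge1),$$

and $\mathcal Of(w)=0$ for $w\le0$. Then $d_n=\mathcal O^ne_0$ is the largest probability of ruin after round $n$ for a player who uses only optimal actions. The *rate of late ruin* is

$$\rho_0=\limsup_n\|d_n\|^{1/n}.$$

From (1.1) we get $e_{n+1}\ge\mathcal Oe_n$, and so $e_n\ge d_n$.

Our lower bounds use the standard exponential change of measure. For $\gamma_{\mathrm A}<s<\alpha$, let $\mathbf Q_s$ be the law of a walk $(W_k)$ started at $w>M_0$, with step probabilities $t_{\mathrm A}(j)e^{sj-K_{\mathrm A}(-s)}$. Its drift $\mu_s=-K_{\mathrm A}'(-s)$ is positive. Therefore the event

$$G=\{W_k\ge w+\mu_sk/2\text{ for all }k\}$$

has positive probability.

**Lemma 2.2.** *Let $h_n$ denote either $e_n$ or $d_n$. For every stopping time $\tau\le n$,*

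$$h_n(w)\ge\mathbf E_{\mathbf Q_s}\Big[e^{\tau K_{\mathrm A}(-s)+(\alpha-s)(W_\tau-w)}\,h_{n-\tau}(W_\tau);\,G\Big].$$

*Proof.* Above $M_0$ we have $h_{k+1}(w)\ge E_w^{\mathrm A}(h_k)$. So $h_n(w)$ is at least the expectation of $h_{n-\tau}(W_\tau)$ for the A-walk, on the event that it stays above $M_0$ until time $\tau$. Pass to $\mathbf Q_s$ and restrict to $G$. □

**Corollary 2.3.** $\rho_{\mathrm A}\le\rho_0<1$.

*Proof.* Take $\tau=n$. Fact 2.1 and the law of large numbers give $d_n(w)\ge c\exp\big(n(K_{\mathrm A}(-s)-2s\mu_s)\big)$. Letting $s\downarrow\gamma_{\mathrm A}$ proves the first inequality.

For $s$ slightly below $\alpha$, every $K_{\mathrm B}(-s)$ is negative. By induction, $d_n(w)\le e^{-(\alpha-s)w}\max_{\mathrm B}e^{nK_{\mathrm B}(-s)}$, which proves the second. □

Upper bounds need a weight function.

**Lemma 2.4.** *Let $0<s<\alpha$, $\rho>\rho_0$ and $\rho\ge e^{K_{\mathrm A}(-s)}$. Put $f_0(w)=e^{-(\alpha-s)w}\mathbf 1\{w\ge1\}$. There is a function $f$ with $f_0\le f\le Cf_0$ and $\mathcal Of\le\rho f$.*

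*Proof.* Let $\chi$ be the indicator of $[1,M_0]$, and let $g_k=\sum_{i=0}^k\rho^{-i}\mathcal O^i\chi$. Since $\chi\le Ce_0$ and $\rho>\rho_0$, the $g_k$ increase to a bounded function $g$. For $w>M_0$ we have $g_{k+1}(w)=\rho^{-1}E_w^{\mathrm A}(g_k)$ and $E_w^{\mathrm A}(f_0)\le\rho f_0(w)$. Induction on $k$ therefore gives $g\le Cf_0$.

The operator $\mathcal O$ is subadditive, so $\mathcal Og\le\rho(g-\chi)$. Also $\mathcal Of_0\le\rho f_0+\chi$. Take $f=f_0+g/\rho$. □

**Definition 2.5.** The iteration *reaches* a sequence $(m_n)$ if there is $c>0$ such that $u_n(w)\ge c$ for all large $n$ and all $1\le w\le m_n$.

The next proposition improves accuracy up to a constant factor to an exponentially small relative error.

**Proposition 2.6.** *Suppose the iteration reaches $(m_n)$, and $m_{n+1}-m_n\le v'$ for large $n$. Let $s\in(0,\alpha)$ satisfy $e^{-sv'}>\rho_0$ and $K_{\mathrm A}(-s)\le-sv'$. Then for all large $n$ and all $w\ge1$,*

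$$e_n(w)\le C\,p(w)\,e^{-s(m_n-w)}.$$

*If $v'<v_{\mathrm A}$, every small enough $s>0$ satisfies the two conditions.*

*Proof.* Take $f$ from Lemma 2.4 with $\rho=e^{-sv'}$, and put $\Phi_n=e^{-sm_n}f$. There are $n_0$ and $C_0$ such that, for $n\ge n_0$, all B and all $w\ge1$,

$$\mathcal O\Phi_n\le\Phi_{n+1},\qquad E_w^{\mathrm B}(\Phi_n)\le C_0\Phi_{n+1}(w).$$

Call $x\in(0,1]$ *good* if for some $C_x$ we have $p_n\ge xp-C_x\Phi_n$ for all $n\ge n_0$. For $n_0$ large some $x$ is good, since $p_n\ge cp$ up to $m_n$ and $\Phi_n\ge p$ at positive wealths beyond $m_n$.

We claim that if $x$ is good, then so is $x'=\min(1,(1+\delta)x)$. Choose $C_{x'}\ge C_0C_x$ so large that the inequality for $x'$ holds at $n_0$, and use induction on $n$. The inequality is trivial for $w\le0$. For $w\ge1$, let B attain the minimum in (1.1). If B is optimal at $w$, apply the induction hypothesis and $\mathcal O\Phi_n\le\Phi_{n+1}$. If it is not, apply the inequality for $x$ and Fact 2.1:

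$$p_{n+1}(w)\ge x(1+\delta)p(w)-C_0C_x\Phi_{n+1}(w).$$

This proves the claim. After finitely many applications 1 is good, which gives the stated bound. The last assertion follows from $\rho_0<1$ and $K_{\mathrm A}'(0)=v_{\mathrm A}$. □

## 3. The front

Define the *front* by $R_n=\min\{w\ge1:p_n(w)\le p(w)/2\}$.

Suppose $v<v_{\mathrm A}$. We call B *critical* if it attains the minimum in (1.2); such an action differs from A. The function $sK_{\mathrm B}'(s)-K_{\mathrm B}(s)$ then increases strictly from a negative value. So $K_{\mathrm B}(s)/s$ decreases strictly up to a point $\eta_{\mathrm B}\in(0,\infty]$ and increases strictly after it. We call $\eta_{\mathrm B}$ the *exponent* of B.

If $\eta_{\mathrm B}=\infty$, then $l_{\mathrm B}=v$. If $\eta=\eta_{\mathrm B}$ is finite, then $K_{\mathrm B}(\eta)=v\eta$ and $K_{\mathrm B}'(\eta)=v<l_{\mathrm B}$. In that case

$$\mathbf{Pr}[\xi=j+v]=t_{\mathrm B}(j)e^{-\eta(j+v)}\tag{3.1}$$

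defines a random variable of mean 0 and variance $K_{\mathrm B}''(\eta)$.

**Theorem 3.1.** *We have $R_n/n\to v$. If $v<v_{\mathrm A}$, exactly one of the following holds.*

*(a) Every critical exponent is infinite. Then $vn-R_n=O(1)$.*

*(b) All critical actions have the same finite exponent $\eta$. Let $r$ be the ratio of the largest to the smallest $K_{\mathrm B}''(\eta)$ among them. Then*

$$\frac3{2\eta}\log n-O(1)\le vn-R_n\le\frac{3r}{2\eta}\log n+O(1).$$

*(c) Two critical actions have different exponents. Then $vn-R_n=\Theta(n^{1/3})$.*

When only one action is critical, $r=1$ and the bounds in (b) agree.

### 3.1. Upper bounds.

Call a sequence of functions $\bar u_n:\mathbb Z\to[0,1]$ *B-dominated* if $\bar u_0=0$ and $\bar u_{n+1}\le T_{\mathrm B}\bar u_n$ on $w\ge1$. The sequence $u_n$ is B-dominated for every B. Since $K_{\mathrm B}(s)\ge0$ for $s\ge0$, induction gives

$$\bar u_n(w)\le e^{nK_{\mathrm B}(s)-sw}\qquad(s\ge0).\tag{3.2}$$

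**Lemma 3.2.** *Let B be critical with finite exponent $\eta$. Let $m_n=vn-\frac3{2\eta}\log n$, with $m_0=0$. If $\bar u_n$ is B-dominated and $0<s<\eta$, then $\bar u_n(w)\le Ce^{-s(w-m_n)}$ for all $n$ and $w$.*

The proof is in Appendix A.

**Lemma 3.3.** *In case (c), let $\eta$ be the least critical exponent. For large $n$,*

$$u_n(w)\le2\exp\big(-\eta(w-vn)-cn^{1/3}\big).$$

*Proof.* Let B and B′ be critical with $\eta=\eta_{\mathrm B}<\eta_{\mathrm B'}$, and write $x=w-vn$. If $\eta_{\mathrm B'}$ is finite, then $u_n(w)\le e^{-\eta_{\mathrm B'}x}$ by (3.2). Otherwise $l_{\mathrm B'}=v$, and $u_n(w)=0$ for $x>0$. As $u_n\le1$, in both cases

$$z_n(w):=e^{\eta x}u_n(w)\le e^{-c|x|}.$$

For $w\ge1$, the value $z_{n+1}(w)$ is at most the average of $z_n(w+j)$ under the law (3.1). Each use of this inequality lowers the time index by one and changes $x$ by an independent copy of $\xi$.

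Iterate from time $n$ until $|x|>n^{1/3}$ or $\lfloor n/2\rfloor$ steps have been taken. For large $n$ the wealth is positive before we stop. By the central limit theorem, each block of $\lceil n^{2/3}\rceil$ steps changes $x$ by more than $2n^{1/3}$ with probability at least $c$. So the probability of staying in the strip throughout is at most $e^{-cn^{1/3}}$. On leaving it, $z\le e^{-cn^{1/3}}$. Hence $z_n(w)\le2e^{-cn^{1/3}}$. □

### 3.2. Lower bounds.

A *subsolution* is a uniformly bounded sequence of nonnegative functions $(U_n)_{n\ge n_0}$ such that $U_{n_0}(w)=0$ for $w>\ell n_0$, and $U_{n+1}\le T_{\mathrm B}U_n$ on $w\ge1$ for every action B.

Note that $u_{n_0}>0$ on $[1,\ell n_0]$, and $u_n\ge e^{-\alpha L}$ on $[-L,0]$. By induction, every subsolution satisfies

$$u_n(w)\ge c\,U_n(w)\qquad(n\ge n_0,\ w\ge1),\tag{3.3}$$

where $c$ depends only on the game, $n_0$ and the uniform bound.

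**Lemma 3.4.** *Let $0<v'\le v$ and $v'<v_{\mathrm A}$. Let $Z$ be the set of $s>0$ with $K_{\mathrm B}(s)=v's$ for some B. The iteration reaches $v'n-Cn^{1/3}$. If $Z$ is empty, it reaches $v'n-C$.*

*Proof.* We build a profile whose logarithmic slope changes slowly wherever $K_{\mathrm B}(s)-v's$ is small.

Each action contributes at most one point to $Z$. If $l_{\mathrm B}=v'$, then letting $s\to\infty$ in $K_{\mathrm B}(s)\ge v's$ shows that $t_{\mathrm B}(-l_{\mathrm B})\ge1$. So we can fix $S>1$, larger than every point of $Z$, with

$$t_{\mathrm B}(-l_{\mathrm B})\,e^{S(l_{\mathrm B}-v')}\ge1\quad\text{for all B}.\tag{3.4}$$

The positive zeros of $K_{\mathrm B}(s)-v's$ are exactly double. A zero at 0 occurs only for A, and is simple. Hence there is $c_0>0$ such that, for $s\in[0,S+1]$, all B and all $\epsilon\in[0,v'/2]$,

$$K_{\mathrm B}(s)-(v'-\epsilon)s\ \ge\ \psi(s):=s\Big(\epsilon+c_0\prod_{\eta\in Z}(s-\eta)^2\Big).$$

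We take $\epsilon=0$ if $Z$ is empty, and $\epsilon>0$ otherwise. All constants below are independent of $\epsilon$.

For $y\le0$, let $s(y)$ solve $s'=\nu\psi(s)$ with $s(0)=S+1$. Both $s'$ and $(\log\psi(s))'=\nu\psi'(s)$ are $O(\nu)$. So for a small fixed $\nu>0$ we have $s(-3L)\ge S$, and

$$2L^2s'(y')\le\psi(s(y))\quad\text{whenever }y,y'\le0,\ |y-y'|\le2L.\tag{3.5}$$

Let $U(y)=\exp(-\int_{-\infty}^ys)$ for $y\le0$, and $U(y)=0$ for $y>0$. We claim that for every B and $y$,

$$\sum_jt_{\mathrm B}(j)\,U(y+j+v'-\epsilon)\ge U(y).$$

For $y\le-2L$, put $s=s(y)$. By Taylor's theorem and (3.5), the left side is at least

$$U(y)\exp\big(K_{\mathrm B}(s)-(v'-\epsilon)s-\psi(s)\big)\ge U(y).$$

For $-2L<y\le0$, the term $j=-l_{\mathrm B}$ alone suffices, by (3.4). For $y>0$ there is nothing to prove. Thus $U(w-(v'-\epsilon)n)$ is a subsolution with $n_0=0$ and bound 1.

Let $s_0=\frac12\min(Z\cup\{1\})$, and define $y_0$ by $s(y_0)=s_0$. Then

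$$-\log U(y_0)=\int_0^{s_0}\frac{s\,ds}{\nu\psi(s)}\le C,\qquad|y_0|=\int_{s_0}^{S+1}\frac{ds}{\nu\psi(s)}.$$

The second integral is $O(1)$ if $Z$ is empty, and $O(\epsilon^{-1/2})$ otherwise. By (3.3), $u_n(w)\ge c$ for $1\le w\le(v'-\epsilon)n-|y_0|$. When $Z$ is nonempty, apply this at time $n$ with $\epsilon=n^{-2/3}$. □

**Lemma 3.5.** *In case (b), the iteration reaches $vn-\frac{3r}{2\eta}\log n$.*

This lemma is also proved in Appendix A.

*Proof of Theorem 3.1:* By Proposition 2.6, each sequence $m_n$ supplied by Lemmas 3.4 and 3.5 satisfies $R_n\ge m_n-O(1)$. Taking $v'<v$ gives $\liminf R_n/n\ge v$. Taking $v'=v$ gives the lower bounds on $R_n$ in (c) and in (a), where $Z$ is empty. Lemma 3.5 gives the one in (b).

For the upper bounds, recall that $p_n/p\le Cu_n$. Inequality (3.2) gives $\limsup R_n/n\le v$. In case (a), $p_n(w)=0$ for $w>vn$. Together with Lemmas 3.2 and 3.3, this shows that for large $n$,

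$$p_n(w)\le p(w)/2\quad\text{whenever }w\ge vn-D_n+C.\tag{3.6}$$

Here $D_n$ is $0$, $\frac3{2\eta}\log n$ or $cn^{1/3}$ in cases (a), (b), (c) respectively. □

## 4. Convergence of value iteration

### 4.1. Cutoffs.

Call $M$ *admissible* if A is optimal at every $w>M$. In terms of ruin probabilities, the algorithm of [4, Section 4] computes functions $p_n^M$ that follow (1.1) for $w\le M$. Above $M$ it uses the shortcut suggested by (2.1):

$$p_{n+1}^M(w)=\sum_ja_jp_n^M(w-j).$$

Only the wealths up to $M+L$ need to be stored.

**Proposition 4.1.** *For admissible $M$ we have $p_n\le p_n^M\le p$. Moreover $p_n^M(w)=p_n(w)$ if $w+nL\le M$. Hence $e_n(w)$ is the maximum of $p(w)-p_n^M(w)$ over admissible $M$.*

*Proof.* The function $p$ is a fixed point of the monotone map defining $p_n^M$, so $p_n^M\le p$.

A player with $n+1$ rounds left may play A until the wealth first falls below its initial value. At most $n$ rounds then remain. Thus $p_{n+1}(w)\le\sum_ja_jp_n(w-j)$, and $p_n\le p_n^M$ follows by induction.

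If $w+nL\le M$, the computation of $p_n^M(w)$ never uses the shortcut. □

### 4.2. The rate.

By Proposition 4.1, the next two theorems describe the best error bounds that hold for all cutoffs at once. For one fixed cutoff, convergence may eventually be faster. Section 4.3 gives a lower bound that applies to each cutoff separately.

**Theorem 4.2.** $\displaystyle\limsup_n\|e_n\|^{1/n}=\max(\rho_0,\rho_1)$.

**Theorem 4.3.** *Suppose $\rho_1>\rho_0$. Then $v<v_{\mathrm A}$. Let $\mathcal E_n$ denote either $\|e_n\|$, or $e_n(w)$ for a fixed $w\ge1$. In the three cases of Theorem 3.1, for large $n$:*

*(a) $\mathcal E_n=\Theta(\rho_1^n)$;*

*(b) $c\,n^\beta\rho_1^n\le\mathcal E_n\le C\,n^{r\beta}\rho_1^n$, where $\beta=3\gamma/(2\eta)$;*

*(c) $\mathcal E_n=\rho_1^n\exp(\Theta(n^{1/3}))$.*

The lower bounds come from plays that climb to the front. There the player can avoid half of the remaining risk for the rounds that are left.

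**Lemma 4.4.** *Suppose $\gamma>\gamma_{\mathrm A}$, and let $D_n$ be as in (3.6). For each $w\ge1$ there is $c>0$ such that, for large $n$,*

$$e_n(w)\ge c\,\rho_1^n\exp(\gamma D_{\lfloor cn\rfloor}).$$

*Proof.* As $\gamma>0$, we have $v<v_{\mathrm A}$, so (3.6) applies. Optimal actions lead above $M_0$ within $M_0$ rounds with positive probability. Since $e_{n+1}\ge\mathcal Oe_n$, we may therefore assume $w>M_0$.

Use Lemma 2.2 with $s=\gamma$. Let $\tau$ be the first $k<n$ with $W_k\ge v(n-k)-D_{n-k}+C$, where $C$ is the constant of (3.6). Put $\tau=n$ if there is no such $k$.

On $G$ the walk grows linearly, so $1\le\tau\le(1-c)n$ for some fixed $c>0$ and all large $n$. Then (3.6) gives $e_{n-\tau}(W_\tau)\ge ce^{-\alpha W_\tau}$. The steps are bounded and $D_n$ is nondecreasing, so

$$W_\tau\le v(n-\tau)-D_{\lfloor cn\rfloor}+O(1).$$

Since $K_{\mathrm A}(-\gamma)=-\gamma v$, we obtain

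$$e_n(w)\ge c\,\mathbf E_{\mathbf Q_\gamma}\big[e^{-\gamma v\tau-\gamma W_\tau};G\big]\ge c\exp\big(-\gamma vn+\gamma D_{\lfloor cn\rfloor}\big).\qquad\square$$

*Proof of Theorem 4.2:* The limit superior is at least $\rho_0$ because $e_n\ge d_n$. It is at least $\rho_1$ by Lemma 4.4 if $\gamma>\gamma_{\mathrm A}$, and by Corollary 2.3 otherwise.

Conversely, let $\max(\rho_0,\rho_1)<\rho<1$. On $[\max(\gamma,\gamma_{\mathrm A}),\alpha]$ the function $e^{K_{\mathrm A}(-s)}$ increases from $\rho_1$ to 1. Let $s$ be the point where it equals $\rho$, and put $v'=-K_{\mathrm A}(-s)/s$. Since $s>\gamma$, we have $v'<v$. By Lemma 3.4 the iteration reaches $v'n-C$. Proposition 2.6 then gives $e_n(w)\le Cp(w)e^{sw}\rho^n\le C\rho^n$. □

*Proof of Theorem 4.3:* By Corollary 2.3, $\rho_1>\rho_{\mathrm A}$. So $\gamma>\gamma_{\mathrm A}$ and $v<v_{\mathrm A}$, and Lemma 4.4 gives the lower bounds.

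For the upper bounds, apply Proposition 2.6 with $s=\gamma$ and $v'=v$ to get $\|e_n\|\le Ce^{-\gamma m_n}$. By Lemmas 3.4 and 3.5, we may take $vn-m_n$ to be $C$, $\frac{3r}{2\eta}\log n$ or $Cn^{1/3}$ in the three cases. □

### 4.3. The number of iterations.

The *turnpike horizon* of $w$ is the least $n$ with the following property: for all $k\ge n$ and $1\le w'\le w$, every action minimizing $E_{w'}^{\mathrm B}(p_k)$ is optimal at $w'$.

**Theorem 4.5.** *Suppose that $v<v_{\mathrm A}$ and that exactly one action B is critical, with finite exponent $\eta$. Put*

$$N(w)=\frac wv+\frac3{2\eta v}\log w.$$

*(i) Uniformly over admissible $M$ and $1\le w\le M$, the least $n$ with $p_n^M(w)\ge p(w)/2$ is $N(w)+O(1)$.*

*(ii) The turnpike horizon of $w$ is $N(w)+O(1)$.*

*Proof.* Let $m_n$ be as in Lemma 3.2. The relation $m_n=w+O(1)$ is equivalent to $n=N(w)+O(1)$.

By Lemma 3.5 and Proposition 2.6, the ratio $p_n/p$ is as close to 1 as we like on $[1,w+L]$ once $m_n\ge w+C$. This gives the upper bound in (i), because $p_n^M\ge p_n$. It also gives the upper bound in (ii). Indeed, by Fact 2.1, an action that is not optimal at $w'\le w$ then yields a value above $p(w')$, and cannot be a minimizer.

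*Lower bound in (i).* Let $\bar u_n=1$ on $w\le0$. On $w\ge1$ let $\bar u_0=0$ and $\bar u_{n+1}=\min(1,T_{\mathrm B}\bar u_n)$. Since $K_{\mathrm B}(0)<K_{\mathrm B}(\eta)=v\eta$, we can fix $s<\eta$ with $sv>K_{\mathrm B}(0)$. Put

$$u_n^M(w)=e^{\alpha w}p_n^M(w),\qquad\kappa_n=\sup_w\big(u_n^M(w)-\bar u_n(w)\big)^+.$$

On $[1,M]$ we have $u_{n+1}^M\le\min(1,T_{\mathrm B}u_n^M)\le\bar u_{n+1}+e^{K_{\mathrm B}(0)}\kappa_n$. Above $M$, each value of $u_{n+1}^M$ is an average of values of $u_n^M$ at wealths above $M-L$. So Lemma 3.2 gives

$$\kappa_0=0,\qquad\kappa_{n+1}\le e^{K_{\mathrm B}(0)}\kappa_n+Ce^{-s(M-m_n)}.$$

As $s(m_{n+1}-m_n)\to sv>K_{\mathrm B}(0)$, summing yields $\kappa_n\le Ce^{-s(M-m_n)}$. Hence $u_n^M(w)\le Ce^{-s(w-m_n)}$ for $w\le M$, with $C$ independent of $M$. This proves the bound.

*Lower bound in (ii).* Fix $c$ and $Y$ such that, for large $n$, we have $u_n\ge c$ on $[1,m_n]$ and $u_n\le c/4$ on $[m_n+Y,\infty)$. The operator $T_{\mathrm A}$ averages over a step of mean $-v_{\mathrm A}<-v$. Fix $k$ such that $k$ of these steps descend by at least $vk+Y+1$ with probability at least $1/2$.

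Let $w'=\lceil m_{n+k}+Y\rceil$, with $n$ large enough that $w'-kL>M_0$. Suppose that $w'+kL\le w$ and that $n$ is at least the turnpike horizon of $w$. Then

$$u_{n+k}(w')=T_{\mathrm A}^ku_n(w')\ge c/2,$$

which contradicts the choice of $Y$. So the horizon exceeds every large $n$ with $m_n\le w-C$. □

### 4.4. Examples.

Suppose every $l_{\mathrm B}$ equals 1. On $w\ge1$, the function $e^{-\alpha w}$ is harmonic for A and strictly subharmonic for the other actions, and it has the right value at 0. By the comparison principle [4, Lemma 3.4] it equals $p$, and A is the only optimal action at every wealth. Also $d_n(w)\le\rho_{\mathrm A}^ne^{-(\alpha-\gamma_{\mathrm A})w}$, so $\rho_0=\rho_{\mathrm A}$. For these games the rate is the explicit number $\rho_1$.

Let A be the action from the introduction, so that

$$e^\alpha=84,\qquad v_{\mathrm A}=\frac{83}{85},\qquad e^{\gamma_{\mathrm A}}=\sqrt{84},\qquad\rho_{\mathrm A}=\frac{2\sqrt{84}}{85}.$$

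For $1<\theta\le3/2$ put $x=84\theta^2$, and define an action $\mathrm B_\theta$ by

$$q_{-1}=\frac\theta{2(x-1)}-\frac{\theta-1}{(x-1)^2},\qquad q_1=x\Big(q_{-1}-\frac{\theta-1}{x-1}\Big),\qquad q_0=1-q_{-1}-q_1.$$

Here $0<q_{-1}<0.01$ and $0.2<q_1<0.6$, so the action has positive drift. Substitution gives

$$q_{-1}x+q_0+q_1/x=\theta,\qquad q_{-1}x-q_1/x=\theta/2.$$

Thus the graph of $K_{\mathrm B_\theta}$ is tangent to the line $s/2$ at $\eta=2\log\theta$. In particular $K_{\mathrm B_\theta}(0)>0$.

Any game consisting of A and one or more of the $\mathrm B_\theta$ therefore has $v=1/2$. Since

$$e^{K_{\mathrm A}(-\log16)}=\frac{21/4+16}{85}=\frac14,$$

it has $\gamma=\log16>\gamma_{\mathrm A}$ and $\rho_1=1/4>\rho_0$. Theorem 4.3 now gives the following.

**Corollary 4.6.** *In the game $\{\mathrm A,\mathrm B_\theta\}$,*

$$\|e_n\|=\Theta\big(n^{3\log2/\log\theta}\,4^{-n}\big).$$

*In the game $\{\mathrm A,\mathrm B_\theta,\mathrm B_{\theta'}\}$ with $\theta\ne\theta'$,*

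$$\|e_n\|=4^{-n}\exp\big(\Theta(n^{1/3})\big).$$

The introductory example is $\theta=3/2$. Its exponent is transcendental by the Gelfond–Schneider theorem. The bound of [4, Theorem 4.3] for this game is at least $\min_{z>0}\sum_jq_j^{\mathrm B}z^j=q_0+2\sqrt{q_{-1}q_1}>0.810$.

*Remark 4.7.* Replace B by the action that plays B with probability $\epsilon$ and otherwise pays 0. This changes neither $p$, nor the optimal strategy, nor $\rho_0$. But $v\to0$ and $\rho_1\to1$ as $\epsilon\to0$. So no rate below 1 that is uniform in the cutoff can depend on the optimal actions alone.

## 5. Discussion

The actions that an optimal strategy never uses can determine the speed of the front, the exponential rate of convergence, and the subexponential factor. Several finer questions remain.

In case (b) with $r>1$ we have not found the coefficient of the logarithm. The player there controls the variance at the leading edge. We expect the coefficient to be a nonlinear eigenvalue, of the kind that Armstrong and Zeitouni [2] find for controlled martingales. We have also not determined the constant in case (c), or the subexponential factor when $\rho_0\ge\rho_1$.

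Finally, Proposition 2.6 relies on the uniform penalty $\delta$ for a wrong action. This can fail when the smallest Perron root is shared, as in the games of [9], and our results do not cover that case.

## Appendix A. The logarithmic delay

### A.1. The leading edge.

Let B be critical with finite exponent $\eta$, and write $K_{\mathrm B}''(\eta)=r_{\mathrm B}\sigma^2$ with $r_{\mathrm B}\ge1$. Fix $b>0$ and put $m_n=vn-b\log n$. For a constant $\Gamma>0$ and $y\ge0$, define

$$g_\pm(t,y)=-\frac{y^2}{2\sigma^2t}\pm t^{-1/4}(\Gamma+\zeta-\zeta^3),\qquad\zeta=\frac y{\sqrt t},$$

$$H_n^\pm(w)=y\,e^{-\eta y+g_\pm(n,y)},\qquad y=w-m_n.$$

**Lemma A.1.** *For every large enough $\Gamma$ there are $a>0$ and $Y_0\ge2L+2$ such that, for large $n$ and $y=w-m_{n+1}\ge Y_0$:*

*(i) $T_{\mathrm B}H_n^+(w)\ge H_{n+1}^+(w)$ if $\eta b\ge3r_{\mathrm B}/2$ and $y\le an^{7/8}$;*

*(ii) $T_{\mathrm B}H_n^-(w)\le H_{n+1}^-(w)$ if $r_{\mathrm B}=1$, $\eta b=3/2$ and $y\le2n^{2/3}$.*

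*Proof.* Write $g=g_\pm$ and $\zeta=y/\sqrt n$. Let $z=\xi-b\log(1+1/n)$, with $\xi$ as in (3.1). The ratio $J=T_{\mathrm B}H_n^\pm(w)/H_{n+1}^\pm(w)$ is

$$J=(1+1/n)^{\eta b}\,e^{g(n,y)-g(n+1,y)}\;\mathbf E\big[(1+z/y)\,e^{g(n,y+z)-g(n,y)}\big].\tag{A.1}$$

Put $\omega=\pm n^{-3/4}(1-3\zeta^2)$. With primes denoting derivatives in $y$, we have at $(n,y)$

$$g'=-\frac y{\sigma^2n}+\omega,\qquad g''=-\frac1{\sigma^2n}\mp6\zeta n^{-5/4},\qquad g'''=\mp6n^{-7/4},$$

$$\partial_tg=\frac{\zeta^2}{2\sigma^2n}\mp\frac{n^{-5/4}}4(\Gamma+3\zeta-7\zeta^3).$$

In the stated ranges, $g'$, $g''$, $\omega$ and $1/y$ are all small if $a$ is small and $Y_0$, $n$ are large. Also $\mathbf Ez=O(1/n)$ and $\mathbf Ez^2=r_{\mathrm B}\sigma^2+O(n^{-2})$. By Taylor expansion, the logarithm of the expectation in (A.1) is

$$r_{\mathrm B}\sigma^2\Big(\frac{g''+g'^2}2+\frac{g'}y\Big)+O\Big(|g'|^3+|g'g''|+g''^2+n^{-7/4}+\frac{|g'|+1/y}n+\frac{g'^2+|g''|}y\Big).$$

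Let $\Xi=\zeta^{-1}+\zeta^3$, which dominates $1$, $\zeta$ and $\zeta^2$. For the error terms $|g'|^3$ and $g'^2/y$, use $|g'|\le C\zeta n^{-1/2}+|\omega|$. For the others, use $|g'|\le Cn^{-1/2}(1+\zeta^2)$ and $|g''|\le C(1+\zeta)/n$. The error is then $O(\mathrm{Err})$, where

$$\mathrm{Err}=n^{-3/2}\,\Xi+(|\omega|+1/y)\,\omega^2.$$

Moreover $g(n+1,y)-g(n,y)=\partial_tg+O(n^{-2}\Xi)$ for fixed $\Gamma$. Substituting the derivatives into (A.1) gives

$$\begin{aligned}\log J={}&\frac{\eta b-3r_{\mathrm B}/2}n+\frac{(r_{\mathrm B}-1)\zeta^2}{2\sigma^2n}+\frac{r_{\mathrm B}\sigma^2\omega^2}2\\&\pm n^{-5/4}\Big[\frac{r_{\mathrm B}\sigma^2}\zeta+\frac\Gamma4-\Big(6r_{\mathrm B}\sigma^2+r_{\mathrm B}-\frac34\Big)\zeta+\Big(3r_{\mathrm B}-\frac74\Big)\zeta^3\Big]+O(\mathrm{Err}).\end{aligned}$$

For large $\Gamma$, the bracket is at least $c\,\Xi$ for all $\zeta>0$.

In case (i) the first two terms are nonnegative. For small $a$ and large $Y_0$, the third term absorbs the $\omega^2$ part of the error. For large $n$ the bracket term absorbs the rest, so $\log J\ge0$.

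In case (ii) the first two terms vanish. Since $\zeta\le2n^{1/6}$, we have $\omega^2=O(n^{-4/3}\Xi)$. So the bracket term dominates, and $\log J\le0$. □

### A.2. The upper bound.

*Proof of Lemma 3.2:* Take $\sigma^2=K_{\mathrm B}''(\eta)$ and $b=3/(2\eta)$, and write $y=w-m_n$. We claim that for some $n_0$ and $C$,

$$\bar u_n(w)\le CH_n^-(w)\qquad(n\ge n_0,\ 1\le y\le2n^{2/3}).\tag{A.2}$$

For $n^{2/3}\le y\le2n^{2/3}$, apply (3.2) at the point $\eta+y/(\sigma^2n)$. This gives

$$\log\bar u_n(w)\le-\eta y-\frac{y^2}{2\sigma^2n}+O(\log n).$$

In this range the second term of $g_-$ is at least $n^{1/4}/2$ for large $n$, so (A.2) holds there.

For large $C$, (A.2) also holds when $1\le y\le Y_0$ or $n=n_0$, because $\bar u_n\le1$. The remaining cases follow by induction on $n$ from Lemma A.1(ii).

For large $n$ we have $g_-\le0$ throughout the range of (A.2). Hence $\bar u_n(w)\le Cye^{-\eta y}$ there. If $y>2n^{2/3}$ or $1\le n<n_0$, use (3.2) at $\eta$, which gives $\bar u_n(w)\le n^{3/2}e^{-\eta y}$. Altogether $\bar u_n(w)\le Cy^3e^{-\eta y}$ for $y\ge1$. Since $\bar u_n\le1$ everywhere, the lemma follows. □

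### A.3. The lower bound.

*Proof of Lemma 3.5:* We extend $H^+$ to a subsolution for all actions at once.

Let $\sigma^2$ be the least $K_{\mathrm B}''(\eta)$ over critical B, and let $b=3r/(2\eta)$. Choose $\Gamma$, $a$ and $Y_0$ so that Lemma A.1(i) holds for every critical action. We have $v<\ell$, since an action with $l_{\mathrm B}=v$ would be critical with infinite exponent. There is $c_1>0$ such that

$$K_{\mathrm B}(s)-vs\ge c_1s\tag{A.3}$$

for all $s>0$ when B is not critical, and for all $s\ge\eta+a^2$ when it is. Put $\epsilon=\frac14\min(c_1,\ell-v,1)$.

We choose a large $Y\ge\max(Y_0,4L)$, then a small $\nu>0$, and finally a large $n_0$. Let $s_1=\eta-1/Y$. Define a $C^1$ function $F$ by

$$F(y)=\log y-\eta y\ \ (y\ge Y),\qquad F'(y)=-s_1\ \ (0\le y\le Y),\qquad F'(y)=-s_1e^{\nu y}\ \ (y\le0).$$

It is decreasing and bounded above, and $F(y)\ge\log y-\eta y$ for $y>0$. With $y=w-m_n$, set

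$$U_n(w)=\exp\big(F(y)+g_+(n,\max(y,0))\big)\,\mathbf 1\{y\le\epsilon n\}.$$

These functions are uniformly bounded, vanish for $w>\ell n$, and are at least $e^{F(0)}$ for $y\le0$. By (3.3), it suffices to prove that

$$J:=T_{\mathrm B}U_n(w)/U_{n+1}(w)\ge1$$

for all B, all large $n$, and $y=w-m_{n+1}\le\epsilon(n+1)$. The term $j$ of $T_{\mathrm B}U_n(w)$ is evaluated at $y+j+\Delta_n$, where $\Delta_n=m_{n+1}-m_n$ increases to $v$.

*Step 1: the stationary profile.* We show that

$$J_\infty(y):=\sum_jt_{\mathrm B}(j)\,e^{F(y+j+v)-F(y)}>1\qquad(y\le Y).$$

Suppose $y\le Y-2L$, and put $s=-F'(y)\in(0,s_1]$. Within distance $2L$ of $y$ we have $|F''|=O(\nu s)$. So $\log J_\infty\ge K_{\mathrm B}(s)-vs-O(\nu s)$. On $(0,s_1]$ the quantity $K_{\mathrm B}(s)/s-v$ has a positive lower bound, so $J_\infty>1$ for small $\nu$.

Suppose $Y-2L\le y\le Y$. If B is not critical, (A.3) gives $\log J_\infty\ge c_1\eta-O(1/Y)>0$. If B is critical, then $J_\infty=\mathbf E\,h(y+\xi)/h(y)$, where $h(y)=e^{F(y)+\eta y}$. The function $h$ is convex on $[0,\infty)$ and strictly convex on $[0,Y]$. As $\xi$ has mean 0 and takes a negative value, Jensen's inequality is strict.

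*Step 2: $y\le Y$.* If $y\le-2L$, all the values of $g_+$ involved are $\Gamma n^{-1/4}$ at time $n$, and the value at time $n+1$ is smaller. Since $F$ decreases and $\Delta_n\le v$, we get $J\ge J_\infty(y)>1$.

On the compact interval $[-2L,Y]$, $J$ converges uniformly to the continuous function $J_\infty>1$. So $J\ge1$ there for large $n$.

*Step 3: B is critical and $Y\le y\le an^{7/8}$.* Here $U_{n+1}(w)=H_{n+1}^+(w)$, and $U_n\ge H_n^+$ at every $w+j$. Apply Lemma A.1(i).

*Step 4: the remaining cases with $y\ge Y$.* Put

$$s=\eta-\partial_yg_+(n,y)=\eta+\frac y{\sigma^2n}+3y^2n^{-7/4}-n^{-3/4}.$$

For large $n$ we have $s\ge\eta/2$, and (A.3) holds at this $s$. Within distance $2L$ of $y$, we have $F'=-\eta+O(1/Y)$ and $\partial_y^2g_+=O(n^{-3/4})$. Also

$$g_+(n+1,y)-g_+(n,y)\le\frac{y^2}{2\sigma^2n^2}+\frac74y^3n^{-11/4}\le\frac yn\,s\le2\epsilon s.$$

So for large $Y$ and $n$, each term of $J$ that is not removed by the indicator is at least

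$$t_{\mathrm B}(j)\,e^{-s(j+v)-3\epsilon s}.$$

If $y\le\epsilon n-2L$, no term is removed, and (A.3) gives $J\ge e^{(c_1-3\epsilon)s}\ge1$.

Otherwise $s\ge cn^{1/4}$. The term $j=-l_{\mathrm B}$ survives, because $y-l_{\mathrm B}+\Delta_n\le\epsilon(n+1)-(\ell-v)\le\epsilon n$. This term is at least $t_{\mathrm B}(-l_{\mathrm B})e^{(\ell-v-3\epsilon)s}$, which exceeds 1 for large $n$. □
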